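# A Lattice Model of the Discharge Pulses of Periodic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A processor that draws a constant current when busy and none when idle discharges its battery in pulses. We ask how many different pulse widths $N$ strictly periodic tasks with fixed computing times can produce in steady state under a work-conserving scheduler. Two tasks produce at most three widths, and when three occur, one is the sum of the other two. For $N\ge3$ and utilization at most $u<1$, the largest possible number lies between $3^N/(500(1-u))$ and $3^N/(2(1-u))$. The upper bound does not depend on the periods, and the lower bound holds even for task sets that are rate monotonic schedulable. The proofs rest on the fact that the task phases at which the processor is idle tile $\mathbb R^N$ by a lattice. The tiling also gives an explicit formula for the utilization waveform, sharp bounds on the battery's rest intervals, and shorter pulses when the periods satisfy a Diophantine condition.

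## I. Introduction

The life of a battery depends on the shape of its discharge current as well as on its average. In the diffusion model of Rakhmatov, Vrudhula and Wallach [1], capacity becomes temporarily unavailable during a current pulse and returns during a rest. In an embedded system, these pulses and rests are the busy and idle intervals of the processor.

Shi [2] studies this interaction for a single processor powered by a single battery (SPSB). That paper shows that, within one request interval of the faster of two tasks, the utilization waveform has two modes. Further tasks are merged in recursively, and the waveform is generated by difference equations. It also points to the difficulty of writing an explicit formula for the waveform.

Two local modes do not determine how varied the whole waveform is, since one pulse can span many request intervals. We therefore ask: **how many different pulses can $N$ tasks draw from the battery?** If computing times vary freely from job to job, there is no bound, so we consider periodic tasks. One might expect one width for each nonempty subset of tasks, or a number that grows with the ratios of the periods. The worst case turns out to be of order $3^N/(1-U)$, where $U$ is the utilization.

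Schedulability analysis [3], [4] examines the interval that follows a critical instant. The standard bound $\sum_i C_i/(1-U)$ on a busy interval shows that there are finitely many widths, but the count it gives depends on the period ratios. Queueing studies of superposed periodic streams [5], [6] give exact distributions for equal periods and bounds for unequal ones. To our knowledge, no bound on the number of widths that is independent of the periods has been given.

Our tools come from elsewhere. The idle phases turn out to be a real-valued version of the superstable configurations of chip-firing on an M-matrix. The tiling property is the counterpart of the uniqueness theorems of Gabrielov [7] and Guzmán and Klivans [8]. For two tasks the tile is an L-shape of the kind known from double-loop networks [9], and our three-width theorem is a relative of Slater's theorem on return times [10]. For convex targets on higher-dimensional tori, Haynes and Marklof [11] use lattices to show that the number of return times is generically unbounded as the target shrinks, but bounded for badly approximable rotations. Our contribution is to identify the tile in the scheduling problem and to determine the number of widths up to an absolute constant, simultaneously in $N$ and $U$.

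The paper is organized as follows. Sections II and III describe the battery and the tasks. Section IV derives the tiling and the waveform formula. Section V treats two tasks, and Section VI proves the main theorem for multiple tasks. Section VII bounds the lengths of rests and pulses. Section VIII gives an example, and Section IX concludes.

## II. The Battery Model

We use the state-space form of the diffusion model given in [2]:

$$\dot x_0=\frac{i(t)}{\alpha},\qquad \dot x_j=-\beta j^2x_j+\frac{2i(t)}{\alpha}\quad(1\le j\le m),\qquad y=\sum_{j=0}^m x_j .$$

The states start at zero, $y$ is the capacity loss, and $\alpha,\beta>0$ describe the battery. The current is $i(t)=I_0\Phi(t)$, where $\Phi(t)=1$ if the processor is busy and $\Phi(t)=0$ otherwise. The effect of a pulse on the battery state is thus an affine map determined by its width.

## III. Scheduled Behaviors of Periodic Tasks

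**Assumption III.1.** For $1\le i\le N$, task $\tau_i$ releases a job with computing time $C_i>0$ at each time $\phi_i+kT_i$, $k\in\mathbb Z$. The periods $T_i>0$ and offsets $\phi_i$ are real. With $U_i=C_i/T_i$, the utilization $U=\sum_iU_i$ is less than 1.

**Assumption III.2.** The scheduler has no overhead and is work-conserving: it never idles while work is pending.

Both assumptions hold throughout. Let $A[t',t]$ be the work released in $[t',t]$. The total *residue*, or pending work, is

$$P(t)=\sup_{s\ge0}\big(A[t-s,t]-s\big),$$

and $\Phi(t)=1$ exactly when $P(t)>0$. In particular, $\Phi$ does not depend on the priorities. This is the steady state. A system started empty has residue at most $P$, so it follows $\Phi$ from the first zero of $P$ after all tasks have started.

A *pulse* is a maximal interval $[t_s,t_e)$ on which $\Phi=1$. A *rest* is a maximal interval on which $\Phi=0$. Since $A[t-s,t]\le Us+\sum_iC_i$, the residue is bounded and all pulses are finite. The *job vector* of a pulse counts the jobs of each task released in it.

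The *phase* $z_i(t)\in(0,T_i]$ is the time from $t$ to the first release of $\tau_i$ strictly after $t$. Vector inequalities, including strict ones, hold in every coordinate. We write $\mathbb N=\{0,1,\dots\}$, $\mathbf 1=(1,\dots,1)$, and $e_i$ for the unit vectors. Put

$$\varepsilon=1-U,\qquad D=\varepsilon\prod_iT_i,\qquad w(n)=\sum_iC_in_i,\qquad v_i(n)=n_iT_i-w(n).$$

A pulse with job vector $n$ has width $w(n)$. The linear map $v$ has matrix $\operatorname{diag}(T)-\mathbf 1C^{\mathsf T}$, whose determinant is $D$. Hence $\Lambda=v(\mathbb Z^N)$ is a lattice of covolume $D$. We also have

$$\sum_iU_iv_i(n)=\varepsilon\,w(n).\tag{1}$$

## IV. A Lattice Model of the Idle Processor

### A. The idle set

Define

$$\mathcal I=\{z>0:\ \text{no nonzero } n\in\mathbb N^N \text{ satisfies } z>v(n)\}.$$

This set is downward closed within the positive orthant. Taking $n=e_i$ shows that $z_i\le T_i-C_i$ on $\mathcal I$.

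**Proposition IV.1.** *$\Phi(t)=0$ if and only if $z(t)\in\mathcal I$.*

*Proof.* For $s\ge0$, the interval $[t-s,t]$ contains at least $n_i$ releases of $\tau_i$ exactly when $s\ge n_iT_i-z_i(t)$. If $n\in\mathbb N^N$ is nonzero, the largest of these thresholds is nonnegative. So $P(t)>0$ exactly when some such $n$ has $w(n)>\max_i(n_iT_i-z_i(t))$. This is the inequality $z(t)>v(n)$. ∎

**Proposition IV.2.** *For each $\omega\in\mathbb R^N$, the set $F=\{n\in\mathbb Z^N:\omega+v(n)>0\}$ has a least element. It is the only $n\in\mathbb Z^N$ with $\omega+v(n)\in\mathcal I$. Hence the translates of $\mathcal I$ by $\Lambda$ partition $\mathbb R^N$, and $\mathcal I$ has volume $D$.*

*Proof.* We use the least-element argument familiar from chip-firing [7], [8]. For $n_i=\lceil s/T_i\rceil$ we have $v_i(n)\ge\varepsilon s-\sum_jC_j$. Taking $s$ large shows that $F$ is nonempty. By (1),

$$n_iT_i=v_i(n)+\varepsilon^{-1}\sum_jU_jv_j(n),$$

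so $F$ is bounded below.

Let $k$ be the coordinatewise minimum of $n,n'\in F$. If $k_i=n_i$, then $v_i(k)\ge v_i(n)$, because $w(k)\le w(n)$. The same holds for $n'$. Thus $k\in F$, and so $F$ has a least element. Finally, the definition of $\mathcal I$ says that $\omega+v(n)\in\mathcal I$ exactly when $n$ is a minimal element of $F$. ∎

### B. The waveform formula

Consider a pulse $[t_s,t_e)$ with job vector $n$, and let $z^-$ be the left limit of the phase at $t_s$. The first release of $\tau_i$ at or after $t_s$ is at $t_s+z_i^-$. No release occurs at $t_e$, so the first one after $t_e$ comes $n_iT_i$ later. Since $t_e-t_s=w(n)$,

$$z(t_e)=z^-+v(n)\in\mathcal I.\tag{2}$$

By Proposition IV.2, $z^-$ determines $n$. Since $z^-\ge0$, (1) and (2) give

$$\varepsilon\,w(n)\le\sum_iU_iz_i(t_e)<\sum_iC_i.\tag{3}$$

Let

$$\mathcal N=\{n\in\mathbb N^N\setminus\{0\}:\ |v_i(n)|<T_i\text{ for all }i\}.$$

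**Theorem IV.3.** *The set $\mathcal N$ has fewer than $3^N/(2\varepsilon)$ elements. For all offsets, it contains the job vector of every pulse, and*

$$\Phi(t)=\max_{n\in\mathcal N}\ \prod_{i=1}^N\chi\big[z_i(t)>v_i(n)\big],\tag{4}$$

*where $\chi$ is 1 if its argument is true and 0 otherwise.*

*Proof.* The sets $\mathcal I+v(n)$, for $n\in\mathcal N\cup(-\mathcal N)\cup\{0\}$, are disjoint and lie in $\prod_i(-T_i,2T_i)$. Comparing volumes gives $(2|\mathcal N|+1)D\le3^N\prod_iT_i$, which proves the first claim.

In (2) we have $0\le z_i^-<T_i$ and $0<z_i(t_e)<T_i$. Hence every job vector is in $\mathcal N$.

If the right side of (4) is 1, then $\Phi(t)=1$ by Proposition IV.1. Conversely, suppose $\Phi(t)=1$, and apply Proposition IV.2 with $\omega=z(t)$. Then $0\in F$, but 0 is not the least element. The least element is therefore $-n$ for a nonzero $n\in\mathbb N^N$, and $z(t)-v(n)\in\mathcal I$. This gives both $z(t)>v(n)$ and $n\in\mathcal N$. ∎

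Each factor in (4) is an ordinary square wave of period $T_i$, possibly constant. The formula uses no past residues, and the bound on its number of terms involves neither the periods nor the hyperperiod.

## V. Discharge Pulses of Two Tasks

For $N=2$ we find $\mathcal I$ by a Euclidean recursion. Its state is a pair of nonzero vectors $p,q\in\mathbb N^2$ with

$$v(p)=(a,-b),\quad v(q)=(-c,d),\quad a,d>0,\quad b,c\ge0,\quad ad-bc=D.$$

Start with $p=e_1$ and $q=e_2$, so that $(a,b,c,d)=(T_1-C_1,\,C_1,\,C_2,\,T_2-C_2)$. There are two transition rules.

**Case 1: $a\le c$.** Then $d>b$, because $ad>bc$. Replace $q$ by $p+q$, so that $(c,d)$ becomes $(c-a,\,d-b)$.

**Case 2: $d\le b$.** Then $a>c$. Replace $p$ by $p+q$, so that $(a,b)$ becomes $(a-c,\,b-d)$.

Both rules preserve the stated conditions. The numbers $a,b,c,d$ never increase, while $p+q$ takes a new value at each step. A bounded set contains finitely many points of $\Lambda$, so the recursion stops, with $a>c$ and $d>b$. We use these final values below.

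**Theorem V.1.** *For two tasks,*

$$\mathcal I=\big((0,a]\times(0,d]\big)\setminus\big((a-c,a]\times(d-b,d]\big).\tag{5}$$

*For all offsets, every pulse has width $w(p)$, $w(q)$ or $w(p)+w(q)$. If $T_1/T_2$ is irrational, the job vectors $p$, $q$ and $p+q$ occur at the long-run rates*

$$\frac{d-b}{T_1T_2},\qquad\frac{a-c}{T_1T_2},\qquad\frac{b+c}{T_1T_2}.$$

*Proof.* Let $\mathcal L$ be the right side of (5). Using $n=p,q,p+q$ in the definition of $\mathcal I$ gives $\mathcal I\subseteq\mathcal L$. Both sets have area $D$. If $z\in\mathcal L\setminus\mathcal I$, then $z>v(n)$ for some nonzero $n\ge0$. A small rectangle just below $z$ then lies in $\mathcal L\setminus\mathcal I$, contradicting the equality of areas. This proves (5).

By (5), a pulse starts exactly when the left limit of the phase is $(0,h)$ with $0\le h<d$, or $(h,0)$ with $0\le h<a$. In the first situation,

$$\begin{aligned}(0,h)+v(p)&=(a,\ h-b)\in\mathcal I&&\text{if }h>b,\\(0,h)+v(p+q)&=(a-c,\ h+d-b)\in\mathcal I&&\text{if }h\le b.\end{aligned}$$

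By (2) and uniqueness, the job vector is $p$ or $p+q$, respectively. Symmetrically, in the second situation it is $q$ if $h>c$ and $p+q$ if $h\le c$.

If $T_1/T_2$ is irrational, the phase of each task at the releases of the other is equidistributed. Task $\tau_i$ is released at rate $1/T_i$, and the stated rates follow. ∎

## VI. Discharge Pulses of Multiple Tasks

Let $M_N(u)$ be the largest number of distinct widths in a single waveform of $N$ tasks with $U\le u$. Clearly $M_1(u)=1$. Theorem V.1, with small unequal computing times and an irrational period ratio, gives $M_2(u)=3$.

**Theorem VI.1.** *For all $N\ge3$ and $0<u<1$,*

$$\frac{3^N}{500\,(1-u)}\ \le\ M_N(u)\ \le\ \frac{3^N}{2\,(1-u)}.$$

*The lower bound is reached, for every choice of offsets, by a task set that meets all deadlines under rate monotonic scheduling (RMS), with deadlines equal to periods.*

The upper bound follows from Theorem IV.3. For the lower bound, we construct $N-1$ tasks such that one translate of their idle set meets many tiles. An additional task then turns each of these intersections into a pulse width.

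We use the test of [4]. Index the tasks by nondecreasing period. They meet all deadlines under RMS, for all offsets, if for each $i$ some $t\in(0,T_i]$ satisfies

$$C_i+\sum_{j<i}\lceil t/T_j\rceil C_j\le t.\tag{6}$$

### A. Adding one task

Call $z>0$ *clear* if no nonzero integer vector $n\ge0$ satisfies $z\ge v(n)$. Clear points lie in $\mathcal I$. By (1), $z\ge v(n)$ implies $w(n)\le\varepsilon^{-1}\sum_iU_iz_i$, so locally only finitely many $n$ matter. A clear point therefore stays clear under small changes of the point and of the periods.

**Proposition VI.2.** *Suppose $N-1$ tasks have utilization below $u<1$ and satisfy (6). Let $\omega\in\mathbb R^{N-1}$, and let $\mathcal F\subset\mathbb Z^{N-1}$ be a finite set on which $w$ is injective. Suppose that for each $n\in\mathcal F$ there are clear points $z,z'$ with*

$$z'=z+\omega+v(n).\tag{7}$$

*Then some set of $N$ tasks has utilization below $u$, satisfies (6), and produces at least $|\mathcal F|$ widths for every choice of offsets.*

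*Proof.* Increase the periods slightly, keeping their order, so that their reciprocals are rationally independent. All hypotheses persist, and they also persist under small changes of $\omega$. Below, $v,w,z,\varepsilon$ and $\mathcal I$ refer to these $N-1$ old tasks.

The real vector $\theta=(1/(\varepsilon T_i))_i$ satisfies $v(\theta)=\mathbf 1$. By Kronecker's theorem, its positive multiples are dense modulo $\mathbb Z^{N-1}$. We may therefore assume that

$$\omega=v(n^0)-W\mathbf 1\qquad\text{with }n^0\in\mathbb Z^{N-1},\ W>0.$$

Add a task with $C_N=W$, and put $B=\sum_{i\le N}C_i/(1-u)$. Choose $T_N$ larger than $B$ and the old periods, such that the utilization stays below $u$ and all $N$ reciprocal periods are rationally independent. The new task satisfies (6) at $t=B$. By (3), every pulse of the enlarged system is shorter than $B$, so it contains at most one new job.

Fix $n\in\mathcal F$. For any offsets, the old phases at the releases of $\tau_N$ are dense in $\prod_{i<N}(0,T_i]$. Hence at some release time $t$ of $\tau_N$, both $z(t)$ and $z(t)+\omega+v(n)$ are clear. The old tasks, run alone, are idle in a neighborhood of $t$.

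The pulse containing $t$ must start at $t$. Otherwise its part before $t$ would consist of old jobs only, and the old tasks alone would be busy just before $t$.

Let $(k,1)$ be the job vector of this pulse. Its width is $w(k)+W$. At its end the old tasks alone are also idle, since removing a task cannot increase the residue. Their phase at that time is

$$z(t)-W\mathbf 1+v(k)\in\mathcal I.$$

The clear point $z(t)+\omega+v(n)=z(t)-W\mathbf 1+v(n^0+n)$ also lies in $\mathcal I$. Proposition IV.2 gives $k=n^0+n$. The width is therefore $W+w(n^0)+w(n)$, and these numbers are distinct for distinct $n\in\mathcal F$. ∎

Both constructions below use the following pair of planar points. For $0<\delta<1$ and $|h|<(1-\delta)/2$, let

$$\Big(\frac\delta2,\ \frac{1+\delta}2-h\Big)\qquad\text{and}\qquad\Big(\frac{1+\delta}2+h,\ \frac\delta2\Big).\tag{8}$$

The second minus the first is $(\tfrac12,-\tfrac12)+(h,h)$. Each of them satisfies

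$$0<z_1,z_2<1,\qquad\min(z_1,z_2)<\delta.\tag{9}$$

We write $E=1/(1-u)$.

### B. Three tasks

If $E\le5$, the claimed lower bound is less than 1, and any sufficiently light task set will do. Otherwise let $K\ge0$ be the largest integer with $4K+5<E$. Take

$$C_1=C_2=1,\qquad T_1=T_2=2+\delta,\qquad\delta=\frac1{2K+2}.$$

Then $1-U=1/(4K+5)>1-u$, and (6) holds at $t=2$. Here

$$v(n)=(n_1-n_2+\delta n_1,\ n_2-n_1+\delta n_2).$$

Every $z$ satisfying (9) is clear. Indeed, $z\ge v(n)$ with $n\ge0$ forces $n_1=n_2$, and then $\min(z_1,z_2)<\delta$ forces $n=0$.

Take $\omega=(\tfrac12,-\tfrac12)$ and $\mathcal F=\{(j,j):|j|\le K\}$. Since $K\delta<(1-\delta)/2$, the points (8) with $h=j\delta$ satisfy (7). Proposition VI.2 gives $2K+1$ widths. As $E\le4K+9\le9(2K+1)$, this is at least $E/9>27E/500$.

### C. Four or more tasks

Tasks $3,\dots,N-1$ will act as the digits of a counter. The two points in (7) will carry independent counter values, so that even a binary digit contributes three possible differences. In this subsection, sums and products over $j$ are restricted to $3\le j\le N-1$.

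**Task parameters.** Choose integers $Q\ge3$ and $K\ge1$. Put $K_3=K$, and $K_i=1$ for $i>3$. Put $\ell_3=Q$. For $i>3$, let $\ell_i$ be a common integer multiple of $Q,T_3,\dots,T_{i-1}$ with

$$\ell_i>2\sum_{j<i}K_j\ell_j.\tag{10}$$

Once $\ell_i$ is fixed, choose a rational $g_i>0$ with

$$(K_i-1)g_i<1,\tag{11}$$

and set

$$T_i=\ell_i+g_i,\qquad C_i=\ell_i\Big(1-\frac2Q-\sum_{j<i}\frac{C_j}{T_j}\Big).$$

By induction, the last bracket equals $(1-2/Q)\prod_{j<i}(g_j/T_j)$, so $C_i>0$. Finally, let $C_1=C_2=1$ and $T_1=T_2=Q+\delta$, where $0<\delta<\min(1,g_3)$ will be small. Then

$$1-U>\Big(1-\frac2Q\Big)\prod_j\frac{g_j}{T_j}.\tag{12}$$

The periods are nondecreasing. Test (6) holds at $t=2$ for $i\le2$, and at $t=\ell_i$ for $i\ge3$.

**A change of variables.** Write $n\in\mathbb Z^{N-1}$ as

$$n_i=s_i+\sum_js_j\frac{\ell_j}{Q}\quad(i=1,2),\qquad n_i=s_i+\sum_{j>i}s_j\frac{\ell_j}{T_i}\quad(i\ge3).$$

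This substitution is integral and triangular with unit diagonal, so it is a bijection of $\mathbb Z^{N-1}$. With $\sigma=s_1+s_2$, the definition of $C_i$ gives

$$\begin{aligned}w(n)&=\sigma+\sum_js_j\ell_j,\\ v_i(n)&=Qs_i-\sigma+\delta n_i&&(i=1,2),\\ v_i(n)&=s_ig_i-\sum_{j<i}s_j\ell_j-\sigma&&(i\ge3).\end{aligned}\tag{13}$$

A *digit vector* is an integer vector $R=(R_3,\dots,R_{N-1})$ with $0\le R_i\le K_i$. Define

$$\zeta_i(R)=1+R_ig_i+\sum_{j<i}(K_j-R_j)\ell_j>0.$$

**Claim 1.** *If $(z_1,z_2)$ satisfies (9) and $R$ is a digit vector, then $z=(z_1,z_2,\zeta(R))$ is clear.*

*Proof.* Suppose $z\ge v(n)$ for a nonzero $n\ge0$. Then $w(n)>0$. For $i=1,2$, the integer $Qs_i-\sigma$ is at most $v_i(n)<1$, so $Qs_i\le\sigma$. Adding these two inequalities gives $(Q-2)\sigma\le0$. There are two cases.

**Case 1: $\sigma=0$.** Then $s_1,s_2\le0$, so both vanish. Hence $n_1=n_2=w(n)/Q$ is a positive integer, and $v_1(n)=v_2(n)\ge\delta$. This contradicts (9).

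**Case 2: $\sigma<0$.** Then $s_1,s_2<0$, so $\sigma\le-2$. Put $S_i=R_i-s_i$. For $i\ge3$, the inequality $\zeta_i(R)\ge v_i(n)$ reads

$$S_ig_i\ \ge\ -\sigma-1+\sum_{j<i}(S_j-K_j)\ell_j.$$

If $S_j\ge K_j$ for all $3\le j<i$, then $S_ig_i\ge1$, and (11) gives $S_i\ge K_i$. By induction this holds for every $i\ge3$. Therefore $s_i\le0$ for every $i\ge3$, and (13) gives $w(n)\le\sigma<0$. This is again a contradiction. ∎

**Counting the widths.** Let $\mathcal F$ consist of the vectors $n$ with $s_1=s_2=0$ and $|s_i|\le K_i$ for $i\ge3$. Then

$$|\mathcal F|=(2K+1)\,3^{N-4},$$

and $w$ is injective on $\mathcal F$ by (10).

For $n\in\mathcal F$, choose digit vectors $R,R'$ with $s_i=R_i'-R_i$. By (13), $v_i(n)=\zeta_i(R')-\zeta_i(R)$ for $i\ge3$. Also $v_1(n)=v_2(n)=h$, where $h=\delta w(n)/Q$. Choose $\delta$ so small that $|h|<(1-\delta)/2$ throughout $\mathcal F$.

Append $\zeta(R)$ to the first point of (8) and $\zeta(R')$ to the second. The resulting points are clear by Claim 1. They satisfy (7) with $\omega=(\tfrac12,-\tfrac12,0,\dots,0)$. Proposition VI.2 thus gives $|\mathcal F|$ widths whenever $U<u$. It remains to choose the parameters.

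If $E\le10$, take $K=1$, so that (11) imposes no restriction. Take $Q$ large, and then each $g_i$ large compared with $\ell_i$. By (12), $U<u$. The number of widths is at least $3^{N-3}\ge3^NE/270$.

If $E>10$, let $K\ge1$ be the largest integer with $8K+2<E$. Take $Q=4$ and $g_3=1/K$, so that $(1-2/Q)g_3/T_3=1/(8K+2)>1-u$. Taking the other $g_i$ large gives $U<u$ by (12). Since $E\le8K+10\le6(2K+1)$, the number of widths is at least $3^NE/486$.

This completes the proof of Theorem VI.1. ∎

The choice $K=1$ works for every $u>0$. For $N\ge9$, an arbitrarily lightly loaded processor can therefore have more pulse widths than there are subsets of tasks.

## VII. Lengths of Rests and Pulses

### A. How long the battery can rest

When the offsets are independent and uniform over their periods, let $\nu$ be the expected number of pulses starting per unit time. The processor is idle for a fraction $\varepsilon$ of the time, so the mean rest length is $\varepsilon/\nu$.

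**Theorem VII.1.** *Let $N\ge2$. For all offsets, every rest has length at most*

$$D^{1/N}=\big((1-U)\,T_1\cdots T_N\big)^{1/N}.$$

*For independent uniform offsets, the mean rest length is at most $D^{1/N}/N$. For every $N\ge2$, some task set attains both bounds, the first with zero offsets.*

*Proof.* If a rest of length $r$ begins at $t$, then $z(t)\ge r\mathbf 1$. Since $\mathcal I$ is downward closed, it contains $(0,r]^N$. Thus $r^N\le D$.

Let $\pi_i$ delete coordinate $i$. By (4), $\mathcal I$ is a finite union of boxes. Apart from a null set, a release of $\tau_i$ starts a pulse exactly when the other phases lie in $\pi_i\mathcal I$. Hence

$$\nu=\frac{\sum_i\operatorname{vol}(\pi_i\mathcal I)}{\prod_iT_i}.$$

The Loomis–Whitney inequality [12] states that $\prod_i\operatorname{vol}(\pi_i\mathcal I)\ge\operatorname{vol}(\mathcal I)^{N-1}$. With the arithmetic–geometric mean inequality, it gives $\nu\ge N\varepsilon D^{-1/N}$.

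For equality, take $C_i=1$ and the Sylvester periods $T_i=1+\prod_{j<i}T_j$, namely $2,3,7,43,\dots$. By induction $\varepsilon=1/\prod_iT_i$, so $D=1$ and $\Lambda=\mathbb Z^N$. The downward closed set $\mathcal I$ contains no two points that differ by a unit vector. It thus lies in $(0,1]^N$, and it equals this cube by Proposition IV.2. All its projections have volume 1. With zero offsets, $[-1,0)$ is a rest. ∎

**Corollary VII.2.** *For $N\ge2$ and any number $m$ of battery modes, the loss $y$ decreases during one rest by at most*

$$\frac{2I_0}{\alpha}\sqrt{\frac{\pi}{\beta}}\ D^{1/(2N)}.$$

*Proof.* For $j\ge1$ we always have $x_j\le2I_0/(\alpha\beta j^2)$. The decrease over a rest of length $r$ is therefore at most

$$\frac{2I_0}\alpha\sum_{j\ge1}\frac{1-e^{-\beta j^2r}}{\beta j^2}\le\frac{2I_0}\alpha\int_0^\infty\frac{1-e^{-\beta s^2r}}{\beta s^2}\,ds=\frac{2I_0}\alpha\sqrt{\frac{\pi r}\beta},$$

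since the integrand is decreasing. Now use $r\le D^{1/N}$. ∎

### B. Nonresonant periods

The task sets of Section VI have periods close to a rational relation. When such relations are excluded, both the number of widths and the standard bound (3) improve as $U\to1$. This parallels the badly approximable case of [11].

**Theorem VII.3.** *Suppose that, for some $\gamma>0$ and $\kappa\ge N-1$,*

$$\Big|\sum_ik_i/T_i\Big|\ge\gamma\|k\|_\infty^{-\kappa}\qquad\text{for all nonzero }k\in\mathbb Z^N.\tag{14}$$

*Then there is a constant $c_0$, depending only on the periods, $\gamma$ and $\kappa$, such that for all offsets and all computing times with $U<1$:*

1. *every pulse has width at most $c_0\,\varepsilon^{-\kappa/(\kappa+1)}$;*
2. *there are at most $c_0\,\varepsilon^{N/(\kappa+1)-1}/\prod_iU_i$ distinct widths.*

*Proof.* Let $\xi$ be a nonzero vector of the dual lattice of $\Lambda$. The numbers

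$$k_j=\xi\cdot v(e_j)=\xi_jT_j-C_j\sum_i\xi_i$$

are integers, not all zero. They satisfy $|k_j|\le T_j\|\xi\|_1$ and $\sum_jk_j/T_j=\varepsilon\sum_i\xi_i$. So (14) gives

$$\|\xi\|_1^{\kappa+1}\ge\gamma\,(\max_iT_i)^{-\kappa}/\varepsilon.$$

By Banaszczyk's transference theorem [13], the Euclidean covering radius of a lattice in $\mathbb R^N$, times the length of a shortest nonzero dual vector, is at most $N/2$. Hence every coset of $\Lambda$ meets $(0,\rho]^N$, where $\rho=c_1\varepsilon^{1/(\kappa+1)}$ and $c_1$ depends only on the periods, $\gamma$ and $\kappa$.

By Proposition IV.2 and (1), the point of $\mathcal I$ in a coset minimizes $\sum_iU_iz_i$ over the positive points of that coset. Thus $\sum_iU_iz_i\le\rho$ on $\mathcal I$. The first claim now follows from (3).

It also follows that $\mathcal I\subseteq\prod_i(0,\rho/U_i]$. In (2), $z^-$ lies in the closure of $\mathcal I$, so every job vector has $|v_i(n)|\le\rho/U_i$. The volume argument of Theorem IV.3 bounds the number of job vectors by $D^{-1}\prod_i(3\rho/U_i)$. This is the second claim. ∎

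By the Borel–Cantelli lemma, almost every period vector satisfies (14) for each $\kappa>N-1$, with a suitable $\gamma$. For such periods and any $\eta>0$, the longest pulse is $O(\varepsilon^{-1+1/N-\eta})$, and the number of widths is $O(\varepsilon^{-\eta}/\prod_iU_i)$.

For $T_i=2^{i/N}$ both bounds hold with $\eta=0$. Indeed, for $k\neq0$, the number $2\sum_ik_i/T_i$ is a nonzero algebraic integer in the degree-$N$ field $\mathbb Q(2^{1/N})$. Its norm is at least 1 in absolute value and its conjugates are $O(\|k\|_\infty)$, which gives (14) with $\kappa=N-1$.

## VIII. An Example

Take $(C_1,T_1)=(3,7)$ and $(C_2,T_2)=(5,10)$ under any work-conserving scheduler. Then $U=13/14$ and $D=5$. The recursion of Section V gives

$$(a,b,c,d):\quad(4,3,5,5)\to(4,3,1,2)\to(3,1,1,2),$$

with $p=(2,1)$ and $q=(1,1)$. For all offsets, the only possible widths are 11, 8 and 19. The processor is idle exactly when

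$$z(t)\in\big((0,3]\times(0,2]\big)\setminus\big((2,3]\times(1,2]\big).$$

With offsets 0 and $0.5$, following the releases by hand over the hyperperiod $[0,70)$ gives:

| Pulse | Width | Following rest |
|---|---|---|
| $[0,19)$ | 19 | 1.5 |
| $[20.5,39.5)$ | 19 | 1 |
| $[40.5,48.5)$ | 8 | 0.5 |
| $[49,60)$ | 11 | 0.5 |
| $[60.5,68.5)$ | 8 | 1.5 |

All three widths occur, and every rest is shorter than the bound $\sqrt5$ of Theorem VII.1.

## IX. Conclusions

For periodic tasks on a work-conserving SPSB system, the idle phases form a lattice tile of volume $(1-U)\prod_iT_i$, and each discharge pulse is a passage from one tile to a neighbor. Two tasks produce at most three pulse widths. For $N\ge3$ tasks with utilization at most $u$, the worst-case number is $3^N/(1-u)$ up to an absolute constant, even under RMS schedulability. We have not determined the best constant, and the results do not cover release jitter or varying computing times.
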